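\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Min}{Min}

\begin{document}

\title{Characterizations of Faces of Convex Sets\\ by Means of a Maximal Chain of Order Ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
V.~V.~Gorokhovik (arXiv:2506.08742) characterized the faces of a convex set in an arbitrary real vector space in three ways: by generalized semispaces, by compatible total preorders, and by step-affine functions. We give a short self-contained proof of all three characterizations that does not use the structure theory of infinite-dimensional halfspaces. The step-affine function is read off from one maximal chain of subspaces, and its sign gives the preorder and the semispace. The only fact borrowed from convex analysis is that a convex cone in the plane, other than the plane itself, lies in a halfplane.
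\end{abstract}

\section{Introduction}

In what follows $X$ is a real vector space of any dimension, with no topology. By a \emph{convex cone} we mean a convex set that contains the origin and is closed under multiplication by positive numbers.

Let $Q\subseteq X$ be convex. A convex set $F\subseteq Q$ is a \emph{face} of $Q$ \cite{Rock} if the conditions $y,z\in Q$, $0<\alpha<1$ and $\alpha y+(1-\alpha)z\in F$ force $y,z\in F$. The face is \emph{proper} if $\varnothing\ne F\ne Q$. A proper face is \emph{lexicographically exposed} if there are sets $Q=F_0\supseteq F_1\supseteq\dots\supseteq F_m=F$ such that each $F_i$ consists of the minimizers over $F_{i-1}$ of a nonzero linear function.

Mart\'{\i}nez-Legaz \cite{ML} showed that all proper faces are lexicographically exposed when $\dim X<\infty$, and D\'{\i}az Mill\'an and Roshchina \cite{Millan} asked for an infinite-dimensional counterpart. Gorokhovik \cite[Theorems 3, 4, 6, 7]{Gor25} answered with the three characterizations collected in Theorem~\ref{main} below.

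His proof enlarges $Q\setminus F$ to a generalized semispace and shows that this set is a halfspace, i.e.\ has convex complement. It then quotes two results on halfspaces. A theorem on their recession cones \cite[Theorem 3]{GS98} gives the preorder, and the representation theorem for generalized semispaces \cite[Theorem 4.1]{GS2000} gives the step-affine function. The latter carries most of the difficulty. Representations of this kind go back to Hausner and Wendel \cite{HW} and Klee \cite{Klee}. A recent treatment \cite{Gor24} splits a conical halfspace into open components, proves that these are linearly ordered and are halfspaces in their linear hulls, and then attaches a linear function to each.

In the present paper we go in the opposite direction and construct the step-affine function first, directly from the cone generated by $Q-F$. We take a maximal chain of order ideals of this cone. A two-dimensional argument shows that consecutive members of the chain differ by one dimension, and each such pair supplies one linear function. Nothing has to be enlarged to a semispace or to a total preorder, and no decomposition into components or Archimedean classes is made. The other two characterizations become checks of the definitions. Apart from the axiom of choice and linear algebra, we use only the following fact, which is the case $n\le2$ of \cite[Corollary 11.7.3]{Rock}.

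\begin{itemize}
\item[(P)] \emph{If a convex cone in a real vector space of dimension one or two is not the whole space, then some nonzero linear function is nonnegative on it.}
\end{itemize}

The ingredients have earlier sources, although we prove all that we need. The correspondence between faces and order ideals is developed by van Dobben de Bruyn \cite[Appendix A]{vD} and Scott \cite{Scott}. Scott uses the same difference cone to describe faces as sets of minima of compatible preorders that need not be total, and he recovers the theorem of \cite{ML} in finite dimensions. Proposition~\ref{jump} is a form of Bonsall's theorem \cite[Theorem 2]{Bonsall} that an ordered vector space with exactly two ideals is one-dimensional. Passing to a maximal chain with one-dimensional jumps is a device familiar from Ringrose's triangularization of compact operators \cite{Ringrose}. Our contribution is the proof obtained by combining these ideas, not the statements it yields.

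\section{Some properties of order ideals}

Fix a convex cone $K\subseteq X$ and write $x\le y$ for $y-x\in K$. This relation is reflexive and transitive. For a vector subspace $H\subseteq X$ put
\[
[H]:=(H+K)\cap(H-K)=\{x\in X\mid h\le x\le h'\ \text{for some}\ h,h'\in H\}.
\]
The subspace $H$ is an \emph{order ideal}, or briefly an \emph{ideal}, if $[H]=H$.

For any subspace $H$ the set $[H]$ is a subspace, being the intersection of the convex cone $H+K$ with its negative. By transitivity it is an ideal, so it is the smallest ideal containing $H$. In particular, $L:=K\cap(-K)$ is the smallest ideal, and $X$ is the largest. The union and the intersection of a nonempty chain of ideals are clearly ideals.

A pair of ideals $W\subsetneq V$ is a \emph{jump} if no ideal lies strictly between them.

\begin{proposition}\label{jump}
For every jump $W\subsetneq V$ there is a linear function $l:X\to\R$ such that $V\cap\ker l=W$ and $l\ge0$ on $K\cap V$.
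\end{proposition}

\begin{proof}
Choose a subspace $U$ with $W\subsetneq U\subseteq V$ and $\dim U/W=\min\{2,\dim V/W\}$. The image of $K\cap U$ in $U/W$ is a convex cone. It is not all of $U/W$, for otherwise $U\subseteq W+K$, and $U=-U$ would give $U\subseteq[W]=W$. By (P) there is a nonzero linear function $l:U\to\R$ that vanishes on $W$ and is nonnegative on $K\cap U$. Let $H\subsetneq U$ be its kernel.

If $x\in U$ and $h\le x\le h'$ with $h,h'\in H$, then $x-h$ and $h'-x$ lie in $K\cap U$, whence $l(x)=0$. So the ideal $[H]$ does not contain $U$, and therefore
\[
W\subseteq H\subseteq[H]\subsetneq V.
\]
As $W\subsetneq V$ is a jump, $H=W$. Thus $\dim U/W=1$, which by the choice of $U$ means that $U=V$. Any linear extension of $l$ to $X$ has the required properties.
\end{proof}

By the Kuratowski--Zorn lemma, there is a maximal chain of ideals with respect to inclusion.

\begin{proposition}\label{chain}
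Let $\mathcal C$ be a maximal chain of ideals. For every $x\in X\setminus L$ there is a jump $W\subsetneq V$ with $W,V\in\mathcal C$ and $x\in V\setminus W$.
\end{proposition}

\begin{proof}
By maximality $L,X\in\mathcal C$, so both families in
\[
W:=\bigcup\{H\in\mathcal C\mid x\notin H\},\qquad V:=\bigcap\{H\in\mathcal C\mid x\in H\}
\]
are nonempty. Hence $W\subseteq V$ are ideals and $x\in V\setminus W$. An ideal $H$ with $W\subseteq H\subseteq V$ is comparable with every member of $\mathcal C$, so it belongs to $\mathcal C$. This applies in particular to $W$ and $V$. It also shows that $H=V$ if $x\in H$, and $H=W$ if $x\notin H$.
\end{proof}

\section{The description of faces by step-affine functions}

We use the terminology of \cite{GS2000,Gor25}. A linearly ordered family $\mathcal F$ of affine functions on $X$ is a \emph{cortege} if
\begin{itemize}
\item[(i)] $f(E_f)=\R$ for each $f\in\mathcal F$, where $E_f$ is the set of common zeros of the functions strictly preceding $f$ (and $E_f=X$ if there are none);
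\item[(ii)] for each $x\in X$, either all functions of $\mathcal F$ vanish at $x$, or there is a first one, $f_x$, that does not.
\end{itemize}
Put $u(x):=0$ in the first case of (ii) and $u(x):=f_x(x)$ in the second. A function $u$ obtained in this way is \emph{step-affine}. It is \emph{step-linear} if the members of $\mathcal F$ are linear, and \emph{regular} if it vanishes at some point. The empty cortege gives $u=0$. Conditions (i) and (ii) are preserved by a translation of the argument, so $x\mapsto u(x-a)$ is step-affine whenever $u$ is.

\begin{proposition}\label{cone}
For every convex cone $K\subseteq X$ there is a step-linear function $w$ on $X$ that is nonnegative on $K$ and whose zero set is $L=K\cap(-K)$.
\end{proposition}

\begin{proof}
Take a maximal chain $\mathcal C$ of ideals, and let $W_i\subsetneq V_i$, $i\in I$, be all the distinct jumps with both terms in $\mathcal C$. They are pairs of consecutive members of a chain, so the rule
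\[
i<j\iff V_j\subseteq W_i
\]
orders $I$ linearly. For each jump choose $l_i$ by Proposition~\ref{jump}. Then
\begin{equation}\label{tri}
l_i=0\ \text{ on } V_j\ \text{ for all } i<j,\qquad l_j(x)\ne0\ \text{ for all } x\in V_j\setminus W_j .
\end{equation}
Hence the functions $l_i$ are distinct, and we order them by their indices. Condition (i) holds because $E_{l_j}\supseteq V_j$ and $l_j(V_j)=\R$.

If $x\in L$, then every $l_i$ vanishes at $x$, since $L\subseteq W_i$. If $x\notin L$, then $x\in V_j\setminus W_j$ for some $j$ by Proposition~\ref{chain}, and by \eqref{tri} $l_j$ is the first function that does not vanish at $x$. If moreover $x\in K$, then $l_j(x)>0$. So (ii) holds, and the step-linear function of this cortege is as required.
\end{proof}

\begin{theorem}\label{step}
Let $F$ be a proper face of a convex set $Q\subseteq X$. Then there is a regular step-affine function $u:X\to\R$ with $u\ge0$ on $Q$ and $F=\{x\in Q\mid u(x)=0\}$.
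\end{theorem}

\begin{proof}
Since $Q-F$ is convex, $K:=\{t(q-p)\mid t\ge0,\ q\in Q,\ p\in F\}$ is a convex cone. Take $w$ from Proposition~\ref{cone}, fix $a\in F$, and put $u(x):=w(x-a)$. This function is step-affine, and it is regular because $u(a)=0$.

Let $x\in Q$. Then $x-a\in K$, so $u(x)\ge0$, with equality exactly when $a-x\in K$. This is the case if $x\in F$. Conversely, let $a-x=t(q-p)$ with $t\ge0$, $q\in Q$, $p\in F$. Then
\[
\frac{x+tq}{1+t}=\frac{a+tp}{1+t}\in F.
\]
Hence $x\in F$: trivially if $t=0$, and by the definition of a face if $t>0$.
\end{proof}

\section{The characterization of faces by total preorders and semispaces}

A preorder $\preceq$ on $X$ is \emph{compatible} if it is invariant under translations and under multiplication by positive numbers. Equivalently, there is a convex cone $P$ such that $x\preceq y$ means $y-x\in P$. The preorder is \emph{total} exactly when $P\cup(-P)=X$. We write
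\[
\Min(Q\mid\preceq):=\{x\in Q\mid x\preceq y\ \text{for all}\ y\in Q\}.
\]
A \emph{generalized semispace generated by} an affine manifold $M$ is a set that is maximal under inclusion among the convex subsets of $X\setminus M$.

\begin{theorem}[Gorokhovik \cite{Gor25}]\label{main}
Let $Q\subseteq X$ be convex and let $F\subseteq Q$, $\varnothing\ne F\ne Q$. The following are equivalent:
\begin{itemize}
\item[$(a)$] $F$ is a (proper) face of $Q$;
\item[$(b)$] $Q\subseteq M\cup S$ and $F=Q\cap M$ for some affine manifold $M\subseteq X$ and some generalized semispace $S$ generated by $M$;
\item[$(c)$] $F=\Min(Q\mid\preceq)$ for some compatible total preorder $\preceq$ on $X$;
\item[$(d)$] $u\ge0$ on $Q$ and $F=\{x\in Q\mid u(x)=0\}$ for some regular step-affine function $u:X\to\R$.
\end{itemize}
\end{theorem}

In \cite{Gor25} the condition $\varnothing\ne F\ne Q$ is part of $(a)$ and is tacit in $(b)$--$(d)$. It cannot be dropped: for a nonzero linear function $l$, statements $(b)$--$(d)$ hold for $F=Q=\ker l$, and also for $F=\varnothing$, $Q=\{x\mid l(x)>0\}$.

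\begin{proof}
$(a)\Rightarrow(d)$. This is Theorem~\ref{step}.

$(d)\Rightarrow(c)$. Fix $a\in F$. All functions in the cortege of $u$ vanish at $a$, so $w(x):=u(a+x)$ is step-linear. Clearly $w(tx)=tw(x)$ for all $t\in\R$. Moreover,
\[
w(x)\ge0,\quad w(y)\ge0\quad\Longrightarrow\quad w(x+y)\ge0 .
\]
This is obvious if the whole cortege of $w$ vanishes at $x$ and $y$. Otherwise, by (ii), it has a first member $l$ with $(l(x),l(y))\ne(0,0)$. Then $l(x)\in\{0,w(x)\}$ and $l(y)\in\{0,w(y)\}$, so $l(x+y)>0$. All earlier members vanish at $x+y$, and thus $w(x+y)=l(x+y)>0$.

It follows that $P:=\{x\mid w(x)\ge0\}$ is a convex cone with $P\cup(-P)=X$. Let $\preceq$ be the corresponding preorder. We have $a\preceq y$ for all $y\in Q$. Hence a point $x\in Q$ lies in $\Min(Q\mid\preceq)$ if and only if $x\preceq a$. This means $u(x)\le0$, that is, $x\in F$.

$(c)\Rightarrow(b)$. Both statements are invariant under translations, so assume $0\in F$. Let $P$ be the cone of $\preceq$, let $M$ be the subspace $P\cap(-P)$, and put $S:=P\setminus(-P)$. Then $Q\subseteq P=M\cup S$ and $F=\{x\in Q\mid x\preceq0\}=Q\cap M$.

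If $x,y\in S$, then $x+y\in S$, since otherwise $-x=y-(x+y)\in P$. As $S$ is also closed under multiplication by positive numbers, it is convex. A strictly larger convex set contains some $x\notin S$, and by totality $x\in M$ or $-x\in S$. So it meets $M$, at $x$ or at $0$. Thus $S$ is a generalized semispace generated by $M$.

$(b)\Rightarrow(a)$. The set $F=Q\cap M$ is convex. Let $y,z\in Q$, $0<\alpha<1$ and $x:=\alpha y+(1-\alpha)z\in F$. Since $S$ is convex and $x\notin S$, one of $y,z$ lies outside $S$, hence in $M$. The affine manifold $M$ also contains $x$, so it contains the other one as well. Therefore $y,z\in Q\cap M=F$.
\end{proof}

\section{Lexicographically exposed faces and the representation of semispaces}

The proof of Theorem~\ref{main} is complete. We add that two earlier results follow from the same construction.

\begin{corollary}[\cite{ML}]
If $\dim X<\infty$, then each proper face $F$ of a convex set $Q\subseteq X$ is lexicographically exposed.
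\end{corollary}

\begin{proof}
Chains of subspaces are now finite, so the cortege of $w$ in the proof of Theorem~\ref{step} is a finite list $l_1,\dots,l_m$. Put $F_i:=\{x\in Q\mid l_k(x)=l_k(a)\ \text{for all}\ k\le i\}$. Then $F_0=Q$ and $F_m=F$. Since $u\ge0$ on $Q$, we have $l_i\ge l_i(a)$ on $F_{i-1}$. As $a\in F_{i-1}$, the set of minimizers of $l_i$ over $F_{i-1}$ is $F_i$.
\end{proof}

The second result is the difficult half of the representation theorem quoted in \cite{Gor25}.

\begin{corollary}[{\cite[Theorem 4.1]{GS2000}}]
If $S$ is a generalized semispace generated by a nonempty affine manifold $M\ne X$, then $S=\{x\mid u(x)>0\}$ and $M=\{x\mid u(x)=0\}$ for some regular step-affine function $u$.
\end{corollary}

\begin{proof}
Assume $0\in M$, and let $u$ be given by Proposition~\ref{cone} for the convex cone $K:=M+\{ts\mid t\ge0,\ s\in S\}$. Then $u=0$ on $M$. An equality $-s=m+ts'$ with $s,s'\in S$, $m\in M$, $t\ge0$ would give $(s+ts')/(1+t)\in S\cap M$, so $u>0$ on $S$. The set $\{x\mid u(x)>0\}$ is convex by the proof of Theorem~\ref{main} and misses $M$, so it equals $S$ by maximality. Finally, if $u(z)=0$, then $u(\alpha s+(1-\alpha)z)=\alpha u(s)>0$ for $s\in S$ and $0<\alpha\le1$. Hence $S\cup\{z\}$ is convex, and maximality forces $z\in M$.
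\end{proof}

\section*{Conclusion}

In finite dimensions a face is reached by descending through supporting hyperplanes one at a time. In general the descent may have no first step, because a convex set with proper faces may have no supporting hyperplane (see, e.g., \cite[Example 3.8]{Scott}). A maximal chain of ideals provides all the steps at once and does not need a first one. Each step is then governed by the planar fact (P), and this suffices for all three characterizations of faces.

\end{document}
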